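# The Limits of Selective Search: How Many Hidden Variables a Polynomial Number of Score Evaluations Can Tolerate

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective Greedy Equivalence Search (SGES) finds an optimal Bayesian network with polynomially many score evaluations when the generative DAG has no hidden variables and has a bounded number of parents, clique size, treewidth or v-width. For each of these measures and every value of the bound, we determine exactly how many hidden variables any algorithm can tolerate while keeping such a guarantee. Apart from the smallest values, the answer is none for clique size and v-width, and one for parents and treewidth. Past these thresholds, essentially nothing beats exhaustive scoring. In particular, with three parents per node and two hidden variables that share no child, finding an inclusion-optimal network over $n$ observables takes $2^{n-4}$ evaluations of the exact large-sample score. This holds even though the observed distribution is strictly positive, has eight states per variable, and is itself perfect with respect to a DAG. With one hidden variable and at most $k$ parents per node, we give a polynomial-time algorithm that uses $O(n^{2k+5})$ evaluations.

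## 1 INTRODUCTION

Greedy Equivalence Search (GES) has two large-sample guarantees that go beyond its basic consistency. The first concerns hidden variables: when the data come from a DAG that is only partly observed, GES still returns an *inclusion-optimal* network over the observables (Chickering and Meek, 2002). The second concerns cost: when the DAG is fully observed and has bounded complexity, the variant SGES needs only polynomially many score evaluations (Chickering and Meek, 2015).

In this paper, we determine when the two guarantees can be had together, by any algorithm. The answer separates the complexity measures of Chickering and Meek (2015), all of which give polynomial bounds when nothing is hidden.

| Property of the generative DAG, hidden nodes included | Hidden variables tolerated |
|---|---|
| clique size $\le k$ for $k\ge2$; v-width $\le k$ for $k\ge1$ | none |
| at most $k$ parents for $k\ge2$; treewidth $\le k$ for $k\ge3$ | one |
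| clique size 1; v-width 0; at most one parent; treewidth $\le2$ | any number |

*Table 1: One hidden variable more than the stated number forces $\Omega(2^n/\sqrt n)$ evaluations.*

The lower bounds must overcome two obstacles. First, a sparse DAG usually has many independences that are easy to find. We show that two hidden variables let a sparse chain imitate a complete DAG with one edge missing. Second, a score is a real number, and its magnitude could guide a search toward the missing edge. We construct distributions whose entropies agree exactly with a fixed function on all but four sets.

The upper bound for one hidden variable needs a new algorithm. SGES can fail in this setting, and the necessary conditioning sets can have linear size.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives the constructions, the algorithm and the classification, and Section 5 discusses their scope. The longer proofs are in the appendices.

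## 2 RELATED WORK

Most polynomial guarantees assume that every variable is observed. Chickering (2002) proves the consistency of GES, Chickering and Meek (2015) bound the number of score evaluations, and Chickering (2020) also limits the size of the parent sets that are scored. Franquesa Monés et al. (2026) learn the equivalence class with $n^{O(s)}$ independence tests, where $s$ is the size of its largest undirected clique.

With hidden variables, the known guarantees are stated in terms of the ancestral graph over the observables. Claassen et al. (2013) use $O(n^{2d+4})$ tests when this graph has degree $d$. Akbari et al. (2021) give upper and lower bounds that are exponential in a parameter counting a node's parents, its district and the parents of that district. One hidden variable with many children makes both parameters linear in $n$, however few parents each node has. These results therefore do not decide the cases studied here.

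Chickering et al. (2004) show that minimizing the number of parameters is NP-hard, using a number of hidden variables that grows with the instance. Our lower bounds are unconditional, use at most two hidden variables, and apply to the weaker goal of inclusion optimality.

The closest lower bounds are the $2^{\Omega(s)}$ bounds of Zhang et al. (2024) and Franquesa Monés et al. (2026). We take from them the idea that removing one edge from a clique can change a single independence. Their generative DAGs contain large cliques, and their oracles answer only yes or no.

We also borrow several tools. Lemma 3 uses the factorization of Tian and Pearl (2002), and is an explicit instance of the perturbation around the uniform distribution used by Evans (2018). Lemma 4 and Theorem 3 use secret sharing (Shamir, 1979). Enumerating the splits of a graph into a clique and a sparse part is an idea of Feder et al. (2003).

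## 3 NOTATION AND BACKGROUND

Capital letters denote variables, and bold letters denote sets of variables. All variables are discrete. We write $\mathbf{Pa}_V$ for the parents of $V$, and $\mathbf{An}(\mathbf A)$ for $\mathbf A$ together with its ancestors. The *family* of $V$ is $\{V\}\cup\mathbf{Pa}_V$. The *moral graph* of a DAG is the undirected graph that joins any two nodes lying in a common family.

The *treewidth* of a DAG is that of its moral graph, and its *clique size* is that of its skeleton. Its *v-width* is the largest size of a clique of common children of two non-adjacent nodes.

A distribution is *perfect* with respect to a DAG if its independences are exactly the d-separations of the DAG. A DAG is an *IMAP* of a distribution $p$ if all its d-separations hold in $p$. An IMAP is *inclusion optimal* if no other IMAP has a strict superset of its d-separations.

### 3.1 Hidden Variables and Score Evaluations

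Let $\mathcal G$ be a DAG over a set $\mathbf O$ of $n$ observables and some hidden variables. A distribution $p$ over $\mathbf O$ is *generated by* $\mathcal G$ if (1) it is the marginal of a distribution that factors according to $\mathcal G$, and (2) its independences are exactly the d-separations of $\mathcal G$ among the observables. The task is to find an inclusion-optimal DAG over $\mathbf O$.

A *separator* of two observables is a set of other observables that d-separates them in $\mathcal G$. A pair with no separator is *inseparable*.

The algorithm accesses $p$ through the oracle score used in the experiments of Chickering and Meek (2015):
$$Score(V,\mathbf P)=-N\,\mathrm{Ent}_p(V\mid\mathbf P)-\tfrac12\dim(V,\mathbf P)\log N .$$
Here $\mathrm{Ent}$ is entropy and $\dim$ counts the parameters of the conditional distribution. For large $N$, we have $Score(A,\mathbf T\cup\{B\})>Score(A,\mathbf T)$ exactly when $A$ and $B$ are dependent given $\mathbf T$. We call this comparison a *test*.

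Our upper bounds use only tests. Our lower bounds hold for every $N$, even if each evaluation reveals both $\mathrm{Ent}_p(\mathbf P)$ and $\mathrm{Ent}_p(\mathbf P\cup\{V\})$. They apply to the worst-case number of evaluations of any adaptive, randomized algorithm that succeeds with probability at least $1/2$. For comparison, $2^n-1$ evaluations determine every entropy and so always suffice.

## 4 TOLERATING HIDDEN VARIABLES

**Theorem 1.** *Fix a property in Table 1, and suppose that $p$ is generated by a DAG with this property and at most $h$ hidden variables. If $h$ is at most the number in the table, an inclusion-optimal DAG can be found with polynomially many score evaluations. Otherwise every algorithm needs $\Omega(2^n/\sqrt n)$ evaluations.*

### 4.1 LOWER BOUNDS

Fix observables $X$ and $Y$, and let $\mathbf W=\mathbf O\setminus\{X,Y\}$.

**Definition 1 (Hiding Collection).** Distributions $p_{\mathbf S}$ on a common state space, indexed by some of the sets $\mathbf S\subseteq\mathbf W$, form a *hiding collection* if

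1. the only independence of $p_{\mathbf S}$ is $X\perp Y\mid\mathbf S$, and
2. there is a single function $E$ such that $\mathrm{Ent}_{p_{\mathbf S}}(\mathbf A)=E(\mathbf A)$ whenever $\mathbf A\cap\mathbf W\ne\mathbf S$.

**Lemma 1.** *On a hiding collection with $M$ members, every algorithm needs at least $(M-2)/4$ evaluations.*

**Proof:** Let $\mathbf R=\mathbf W\setminus\mathbf S$. Let $\mathcal D_{\mathbf S}$ be a complete DAG in the order $\mathbf S,X,Y,\mathbf R$, with the edge $X\to Y$ removed. Its only d-separation is $X\perp Y\mid\mathbf S$. Every inclusion-optimal DAG for $p_{\mathbf S}$ is therefore equivalent to $\mathcal D_{\mathbf S}$, and no output is correct for two members.

Take an algorithm that makes at most $q$ evaluations, fix its random choices, and answer its first $q$ evaluations according to $E$. These involve at most $2q$ sets $\mathbf A$. On every $p_{\mathbf S}$ whose index is not among the sets $\mathbf A\cap\mathbf W$, the algorithm has this same run and the same output. It is thus correct on at most $2q+1$ members. Averaging over the random choices gives $2q+1\ge M/2$. ∎

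We use three generative structures. In each, $m=|\mathbf S|\ge1$ and $\mathbf R=\mathbf W\setminus\mathbf S$.

**The fan.** One hidden variable is a parent of every observable except $X$. The parents of $X$ are $\mathbf S$, and its children are $\mathbf R$. The skeleton is bipartite, so the clique size is two and the v-width is at most one.

**The double chain.** Number the observables $V_1,\dots,V_n$ in the order $\mathbf S,X,Y,\mathbf R$. Include $V_{i-1}\to V_i$ for $2\le i\le n$, except for $X\to Y$. Include $V_{i-2}\to V_i$ for $3\le i\le\min(n,m+3)$. *Team 1* consists of $Y,V_m,V_{m-2},\dots$, and *team 0* consists of the other observables. A hidden root $H_j$ is a parent of the members of team $j$. Every node has at most three parents, of which at most one is hidden.

**The single chain.** Here $m\ge2$. Number $\mathbf S$ as $V_1,\dots,V_m$ and put $V_{m+1}=Y$. The parents of $V_i$ are the hidden root $H_{i\bmod2}$ and, if $i>1$, the node $V_{i-1}$. The node $X$ has the same parents as $V_m$. Every node of $\mathbf R$ has parents $H_0$ and $H_1$. No node has more than two parents. Deleting $H_0$ and $H_1$ from the moral graph leaves a forest, so the treewidth is at most three.

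All three structures imply $X\perp Y\mid\mathbf S$. For the fan this is a Markov condition. For the chains, deleting $\mathbf S$ from the moral graph of $\mathbf{An}(\mathbf S\cup\{X,Y\})$ leaves two disjoint edges, which join $X$ and $Y$ to their respective hidden parents.

**Theorem 2.** *Let $n\ge4$. For the fan, and also for the double chain, there is a hiding collection indexed by all non-empty $\mathbf S\subseteq\mathbf W$. Each $p_{\mathbf S}$ is strictly positive, has eight states per variable, and is the marginal of a distribution that is perfect with respect to the whole structure for $\mathbf S$. Consequently, $2^{n-4}$ evaluations are necessary.*

**Theorem 3.** *Let $n\ge5$. There is a hiding collection of $\binom{n-3}{\lfloor(n-3)/2\rfloor}$ distributions generated by single chains. In each, every non-zero conditional mutual information between two observables is at least one bit. Consequently, $\Omega(2^n/\sqrt n)$ evaluations are necessary.*

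Both theorems are proved in Appendix B.

### 4.2 UPPER BOUNDS

For the upper bounds it is enough to find separators. The following lemma assembles known results, as explained in Appendix A.

**Lemma 2.** *Given one separator for every pair of observables that has one, an inclusion-optimal DAG can be computed in polynomial time with no further evaluations.*

**Example:** Let a hidden variable be a parent of every node in a chain $B_1\to\dots\to B_t$, with $t\ge3$. We extend this DAG in two ways, each with at most three parents per node.

First, give $B_1$ two observed parents $X$ and $Y$. The only observed independence is $X\perp Y$. From the complete graph, the only improving deletion creates a common child with $t+1$ parents. SGES with a bound of three parents discards this deletion and stops.

Second, add instead the paths $X\to Z_i\to B_i$ for all $i$. Then $\{Z_1,\dots,Z_t\}$ separates $X$ from $B_t$, and every separator of this pair contains all the $Z_i$. Small conditioning sets therefore do not suffice either. ∎

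Our algorithm uses tests with small conditioning sets to construct a short list of large ones.

> **Algorithm One-Hidden-Search$(k)$**
>
> 1. Test every pair of observables given every set of at most $k$ others. Write $A\sim B$ if no such set separates $A$ from $B$.
> 2. For every set $\mathbf C$ obtained by removing at most $k+1$ nodes from a maximal clique of $\sim$, and every list of at most $k+1$ observables:
>    - Compute the sets $\mathbf A_Y$ of Lemma 7 for $Y\in\mathbf C$. Skip this choice if the computation is undefined.
>    - For all $Y\in\mathbf C$ and $X\notin\mathbf C$, test $X$ and $Y$ given $\mathbf A_Y\setminus\{X,Y\}$.
> 3. Apply Lemma 2 to the separators found.

**Theorem 4.** *Fix $k$. If $p$ is generated by a DAG with at most one hidden variable and at most $k$ parents per node, then One-Hidden-Search returns an inclusion-optimal DAG in polynomial time, using $O(n^{2k+5})$ evaluations.*

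**Theorem 5.** *Let $\mathcal G$ have any number of hidden variables.*

1. *If $\mathcal G$ has v-width zero, every pair that has a separator is separated by the set of all other observables.*
2. *If $\mathcal G$ has treewidth at most two, every minimal separator has at most four nodes.*

These two theorems are also proved in Appendix B. They complete the classification.

**Proof of Theorem 1:** For the first row of Table 1, the upper bound is that of Chickering and Meek (2015), and the lower bound is Theorem 2 for the fan.

For the second row, treewidth at most $k$ implies at most $k$ parents. Theorem 4 gives the upper bound and Theorem 3 gives the lower bound.

For the third row, clique size one and at most one parent each imply v-width zero. By Theorem 5 and Lemma 2, $O(n^6)$ evaluations suffice. ∎

## 5 CONCLUSION

We have located the point at which the polynomial guarantee of SGES ceases to be attainable. V-width, the least restrictive of the four measures, gives no protection against a single hidden variable once it is positive. A bound of two or more parents protects against exactly one. With three parents and two hidden variables, the cost is $\Theta(2^n)$.

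The lower bounds concern access through large-sample scores, and do not constrain algorithms that read the records directly. The hidden variables in our constructions have many states. The dependences in Theorem 2 are very weak. Those in Theorem 3 are strong, but there each observable has $O(n^2)$ bits and the distributions are not positive. We do not know whether small state spaces and strong dependences can be obtained together, or whether the exponent in Theorem 4 can be lowered to $k+O(1)$.

# Appendices

## A Additional Background

We use the following published results.

**Moralization** (Lauritzen et al., 1990). A set $\mathbf T$ d-separates $A$ and $B$ if and only if it separates them in the moral graph of the subgraph induced by $\mathbf{An}(\mathbf T\cup\{A,B\})$.

**Perfect distributions** (Meek, 1995b). For any DAG with at least two states per variable, almost all parameter values give a perfect distribution. In particular, there are perfect distributions arbitrarily close to uniform.

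**CPDAGs** (Meek, 1995a; Andersson et al., 1997). The completed partially directed graph (CPDAG) of a DAG directs exactly the edges whose orientation is shared by all equivalent DAGs. It can be computed in polynomial time from the skeleton and the v-structures. Its undirected components are chordal. If it contains $A\to B-B'$, it also contains $A\to B'$.

**Ancestral graphs.** The d-separations among the observables are represented by a maximal ancestral graph (Richardson and Spirtes, 2002). Given a separator for every pair that has one, an equivalent ancestral graph can be constructed in polynomial time (Zhang, 2008). In such a graph, a separator $\mathbf T$ of a given pair with $\mathbf I\subseteq\mathbf T\subseteq\mathbf J$ can be found, or shown not to exist, in polynomial time (van der Zander et al., 2014).

**Deletions** (Chickering, 2002). The single-edge deletions from members of an equivalence class are described by an edge $X\to Y$ or $X-Y$ of the CPDAG, together with a clique $\mathbf Q$, possibly empty, of undirected neighbors of $Y$ that are adjacent to $X$. The deletion leaves $Y$ with parents $(\mathbf{Pa}_Y\setminus\{X\})\cup\mathbf Q$. If a DAG $\mathcal G'$ has a strict superset of the d-separations of the class, then some deletion yields a class whose d-separations all hold in $\mathcal G'$.

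**Proof of Lemma 2:** Construct the ancestral graph, and start from the complete CPDAG. A deletion from an IMAP yields an IMAP exactly when the remaining parents of $Y$ separate $X$ from $Y$. To look for such a deletion, take each edge and each maximal choice of $\mathbf Q$; by chordality there are at most $n$ choices. Search for a separator between $\mathbf I=\mathbf{Pa}_Y\setminus\{X\}$ and $\mathbf J=\mathbf I\cup\mathbf Q$. Apply any deletion found, and repeat. After at most $\binom n2$ steps none remains, and the last result above shows that the state is inclusion optimal. ∎

## B Proofs

For a distribution $p$ on a finite space with uniform distribution $u$, let $\|p\|=\max|p/u-1|$. Write $p_{\mathbf A}$ for the marginal on $\mathbf A$. Let $D_p(\mathbf A)=\mathrm{Ent}_u(\mathbf A)-\mathrm{Ent}_p(\mathbf A)$, in nats. If $\chi$ is a $\pm1$-valued function of $\mathbf A$ with mean zero under $u$, then Pinsker's inequality and $\log x\le x-1$ give
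$$\tfrac12(\mathbb E_p\chi)^2\le D_p(\mathbf A)\le\|p_{\mathbf A}\|^2. \tag{1}$$

### B.1 Intermediate Result: "The Simulation Lemma"

Near the uniform distribution, the fan and the double chain impose no constraint other than their one independence.

**Lemma 3.** *There is a $\delta\in(0,1)$, depending only on $n$, with the following property. Let each observable take values in $\mathbb F_2^2$. Let $p$ satisfy $\|p\|\le\delta$ and $X\perp Y\mid\mathbf S$. Then $p$ is the marginal of a distribution that factors according to the fan, and of one that factors according to the double chain.*

**Proof:** For the fan, the hidden variable holds a draw $(\mathbf s,y)$ from $p$ and, for every $x$, a draw $\mathbf r_x$ from $p(\mathbf r\mid\mathbf s,x,y)$. The nodes in $\mathbf S\cup\{Y\}$ copy their values, $X$ is drawn from $p(x\mid\mathbf s)$, and the nodes in $\mathbf R$ copy $\mathbf r_X$.

For the double chain, put $\mathbf O_0=\mathbf O$ and $\mathbf O_1=\mathbf S\cup\{Y\}$. The edges were chosen so that

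$(*)$ every node of $\mathbf O_j$ is a parent of the next member of team $j$, if there is one.

Let $Q_j$ be the product of the factors $p(v_i\mid v_1,\dots,v_{i-1})$ over the $n_j$ members of team $j$. Then $p=Q_0Q_1$. The factor for $Y$ equals $p(y\mid\mathbf s)$, so $Q_j$ depends only on $\mathbf O_j$. It suffices to choose a distribution for $H_j$ and local distributions for team $j$ whose product, summed over $H_j$, is $Q_j$.

Expand $4^{n_j}Q_j=\sum_\chi a_\chi\chi$ in the characters $\chi=(-1)^{\sum_{V\in\mathbf O_j}\ell_V(V)}$, where each $\ell_V:\mathbb F_2^2\to\mathbb F_2$ is linear. Averaging over the variables from last to first shows that the constant term is one.

For a non-constant $\chi$, let $L$ be the last node with $\ell_L\ne0$. If $L$ is not in team $j$, then $a_\chi=0$. Indeed, averaging $4^{n_j}Q_j$ over the nodes after $L$ leaves a function that does not involve $L$.

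For small $\delta$ we have $\sum_{\chi\ne1}|a_\chi|\le1$. Hence $4^{n_j}Q_j$ is a convex combination of the constant $1$ and of functions $1+(-1)^\sigma\chi$ whose last node is in team $j$. We let $H_j$ select one term with the corresponding probability and hold a key in $\mathbb F_2^2$ for each team member. For the constant term, the keys are uniform and each member copies its key.

Consider a term $1+(-1)^\sigma\chi$. Let $U_1,\dots,U_r=L$ be the team members up to $L$. Put $\varphi=\ell_L$, and choose $w$ with $\varphi(w)=1$. The linear form $\sum_V\ell_V(V)+\sum_{i\le r}\varphi(U_i)$ involves only nodes of $\mathbf O_j$ before $L$. By $(*)$, it equals $\sum_{i\le r}\psi_i$, where $\psi_i$ is a linear form in the observed parents of $U_i$.

Draw the keys uniformly subject to $\sum_{i\le r}\varphi(K_i)=\sigma$. Set $U_i=K_i+\psi_iw$ for $i\le r$, and let later members copy their keys. For fixed values of the other team, this is a bijection between key vectors and team values, and it satisfies $\sum_{i\le r}\varphi(K_i)=\sum_V\ell_V(V)$. The team values therefore have probability $4^{-n_j}(1+(-1)^\sigma\chi)$, as required. ∎

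Apply Lemma 3 to a nearly uniform distribution that is perfect with respect to $\mathcal D_{\mathbf S}$. It follows that $X\perp Y\mid\mathbf S$ is the *only* d-separation among the observables in either structure.

### B.2 Intermediate Result: "The Repair Lemma"

We can impose the independence without changing anything that is visible to a set that misses part of $\mathbf S$. We explain the correlation of $X$ and $Y$ by a common cause, and split that cause among the nodes of $\mathbf S$.

**Lemma 4.** *Let $\mathbf S\ne\emptyset$, and let $q$ be a distribution on $\{\pm1\}^{\mathbf O}$ with $\|q\|$ sufficiently small. There is a distribution $p$, in which each observable $V$ is a pair of signs $(b_V,e_V)$, such that:*

1. *$X\perp Y\mid\mathbf S$;*
2. *$b$ has distribution $q$;*
3. *if $\mathbf S\not\subseteq\mathbf A$, then $e_{\mathbf A}$ is uniform and independent of $b$;*
4. *$\|p\|\to0$ as $\|q\|\to0$.*

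**Proof:** Draw $b_{\mathbf S}$ from $q$, and draw an independent uniform sign $z$. Let $\mu$ and $\nu$ be the means of $b_X$ and $b_Y$ under $q$ given $b_{\mathbf S}$, and let $c$ be their conditional covariance. Draw $b_X$ and $b_Y$ independently, with means
$$\mu+z\sqrt{|c|}\qquad\text{and}\qquad\nu+z\,\mathrm{sgn}(c)\sqrt{|c|}.$$
Draw $b_{\mathbf R}$ from $q$ given $b_{\mathbf S},b_X,b_Y$. Finally, draw $e$ uniformly subject to $\prod_{V\in\mathbf S}e_V=z$.

The values of $\mathbf S$ reveal $z$, which gives claim 1. Averaging over $z$ restores $\mu$, $\nu$ and $c$, which gives claim 2. If $\mathbf A$ omits a node of $\mathbf S$, then $e_{\mathbf A}$ is uniform given $(b,z)$, which gives claim 3. As $\|q\|\to0$, the distribution of $(b,z)$ tends to uniform, which gives claim 4. ∎

### B.3 Main Result: Proof of Theorem 2

Let $\rho(\mathbf A)=3|\mathbf A\cap\mathbf W|+|\mathbf A\cap\{X,Y\}|$. This rank is strictly increasing under inclusion. Choose positive constants $\varepsilon_{3n-4},\dots,\varepsilon_1,\varepsilon_0$ in this order, each sufficiently small given the earlier choices. There are finitely many sets $\mathbf S$, so the constants can depend on $n$ alone.

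Fix $\mathbf S$, and let $\mathcal G$ be the fan or the double chain. Take a binary distribution that is perfect with respect to all of $\mathcal G$ and whose observed marginal $g$ has $\|g\|\le\varepsilon_0$. For non-empty $\mathbf A$, define the target
$$t(\mathbf A)=\varepsilon_{\rho(\mathbf A)}^2-D_g(\mathbf A)\in\big[\tfrac12\varepsilon_{\rho(\mathbf A)}^2,\ \varepsilon_{\rho(\mathbf A)}^2\big].$$

*Tuning one set.* Write $\varepsilon=\varepsilon_{\rho(\mathbf A)}$ and $\chi_{\mathbf A}=\prod_{V\in\mathbf A}b_V$. Suppose that a nearly uniform distribution $\pi$ satisfies
$$\mathbb E_\pi\chi_{\mathbf A}=0\qquad\text{and}\qquad\|\pi_{\mathbf A}\|\le\varepsilon/2. \tag{2}$$
Add $a\chi_{\mathbf A}$ to its density $\pi/u$. By (1), the resulting $D(\mathbf A)$ is at most $\varepsilon^2/4$ at $a=0$ and at least $2\varepsilon^2$ at $a=2\varepsilon$. Some $a\in[0,2\varepsilon]$ therefore gives $D(\mathbf A)=t(\mathbf A)$.

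This step changes only the marginals on supersets of $\mathbf A$. It does not change the mean of any other $\chi_{\mathbf A'}$.

*The construction.* Start with the uniform distribution on the signs $b$.

1. Tune all non-empty sets with $|\mathbf A\cap\mathbf W|\le m$, in order of increasing rank.
2. Apply Lemma 4.
3. Tune all remaining non-empty sets, in order of increasing rank.

We check (2) at each step. The mean of $\chi_{\mathbf A}$ is zero until $\mathbf A$ is tuned, because stage 2 preserves the distribution of $b$. Among the terms added so far in the current stage, only those of proper subsets of $\mathbf A$ affect $\pi_{\mathbf A}$. They contribute at most $2^{n+1}\varepsilon_{\rho(\mathbf A)-1}$ to its norm. In stage 3 we must also count the norm of the output of stage 2. This tends to zero with $\varepsilon_{3m+2}$, whereas $\rho(\mathbf A)\ge3m+3$. Thus (2) holds. Taking $\varepsilon_{3n-4}$ small keeps every norm below $\delta$.

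Let $p$ be the result. Tuning never disturbs a set that was tuned earlier. Stage 2 preserves $D(\mathbf A)$ unless $\mathbf S\subseteq\mathbf A$, and for a set from stage 1 this means $\mathbf A\cap\mathbf W=\mathbf S$. Hence $D_p(\mathbf A)=t(\mathbf A)$ for every non-empty $\mathbf A$ with $\mathbf A\cap\mathbf W\ne\mathbf S$. No set from stage 3 is contained in $\mathbf S\cup\{X,Y\}$, so $p$ still satisfies $X\perp Y\mid\mathbf S$.

By Lemma 3, $p$ extends to a distribution that factors according to $\mathcal G$. Take its independent product, node by node, with the binary perfect distribution. The product factors according to $\mathcal G$. Conditional mutual information adds over independent components, so the product is perfect.

Its observed marginal $p_{\mathbf S}$ is positive and has eight states per variable. Its only independence is $X\perp Y\mid\mathbf S$. For non-empty $\mathbf A$ with $\mathbf A\cap\mathbf W\ne\mathbf S$,
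$$\mathrm{Ent}_{p_{\mathbf S}}(\mathbf A)=|\mathbf A|\log8-\varepsilon_{\rho(\mathbf A)}^2 ,$$
which does not depend on $\mathbf S$. Lemma 1 with $M=2^{n-2}-1$ gives, after rounding up, the bound $2^{n-4}$. ∎

### B.4 Intermediate Result: "The Polynomial Lemma"

Let $\mathbb F$ be a prime field with $2^n<|\mathbb F|<2^{n+1}$. Let $x_1,x_2,x_3,\dots$ be $0,1,-1,2,-2,\dots$.

**Lemma 5.** *For every $r\ge1$, the single chain can generate $V_i=f(x_i)$ for $i\le m+1$, where $f$ is a uniformly random polynomial of degree less than $r$ that is determined by $(H_0,H_1)$.*

**Proof:** The polynomials $x^{2j+1}$ and $(x^2-x)^j$ include exactly one of each degree. Hence $f=f_0+f_1$, where $f_0$ and $f_1$ are independent, $f_0(-x)=-f_0(x)$, and $f_1(1-x)=f_1(x)$. Let $H_j$ hold $f_j$. Then $V_1=f_1(0)$.

For even $i$ we have $x_i=1-x_{i-1}$, so $V_i-V_{i-1}$ is a function of $f_0$. For odd $i>1$ we have $x_i=-x_{i-1}$, so $V_i+V_{i-1}$ is a function of $f_1$. Each $V_i$ is thus a function of its parents. ∎

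### B.5 Main Result: Proof of Theorem 3

Fix $Z\in\mathbf W$ and $m=\lfloor(n-3)/2\rfloor+1$. The collection is indexed by the $m$-element sets $\mathbf S\subseteq\mathbf W$ that contain $Z$, each numbered so that $V_m=Z$.

We let $p_{\mathbf S}$ be an independent product of $2n+3$ components with values in $\mathbb F$, and we measure entropy in units of $\log|\mathbb F|$. In each component the hidden variables hold all the randomness, so the nodes of $\mathbf R$ can compute any function of it. Nodes that are not mentioned equal zero, and evaluation points are distinct. Recall that any $r$ values of a random polynomial of degree less than $r$ are independent and uniform, and that they determine the polynomial.

**(a)** For each $r=1,\dots,n$, use Lemma 5 to let all observables except $X$ evaluate $f$. The entropy of $\mathbf A$ is $\min(r,|\mathbf A\setminus\{X\}|)$. Given any set $\mathbf T$, two further nodes other than $X$ share one unit of information in the component with $r=|\mathbf T\setminus\{X\}|+1$.

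**(b)** Do the same for all observables except $Y$ and $Z$, with $X$ taking the place of $Z$ in the chain. The entropy is $\min(r,|\mathbf A\setminus\{Y,Z\}|)$. This makes $X$ dependent on each node of $\mathbf W\setminus\{Z\}$ given any set.

**(c)** Let $X$ and $Z$ copy one uniform value from their common hidden parent. They are then dependent given any set.

Only the pair $X,Y$ remains.

**(d)** Put $V_0=0$ and $V_i=V_{i-1}+K_i$ for $i\le m$. The keys $K_i$ are independent and uniform, and $H_{i\bmod2}$ holds $K_i$. With congruences modulo two, set
$$X=\sum_{i\equiv m}K_i,\qquad Y=V_m-\sum_{i\not\equiv m}K_i .$$
Then $X=Y=\sum_{i\le m}(-1)^{m-i}V_i$.

Choose a new point $\xi$. Interpolation gives non-zero constants $c_i$ such that $f(\xi)=\sum_{i\le m} c_if(x_i)$ for all $f$ of degree less than $m$. Define such an $f$ by $c_if(x_i)=(-1)^{m-i}V_i$. It is uniformly random, and $X=Y=f(\xi)$. Let the nodes of $\mathbf R$ evaluate $f$ at further points.

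The entropy of $\mathbf A$ is $\min(m,|\mathbf A\cap\mathbf W|+\iota)$, where $\iota$ is one if $\mathbf A$ meets $\{X,Y\}$ and zero otherwise. So $X$ and $Y$ share one unit given any set of fewer than $m$ nodes.

**(e)** Use Lemma 5 on $\mathbf S$ with $r=m-1$. Let $X$ and $Y$ be independent uniform values held by their hidden parents. Write $x_V$ for the evaluation point of $V\in\mathbf W$, and let each $V\in\mathbf R$ equal $f(x_V)+\gamma_V(X+Y)$.

For each $m$-element set $\mathbf T\subseteq\mathbf W$ there is an identity $\sum_{V\in\mathbf T}c_{\mathbf T,V}f(x_V)=0$ with all coefficients non-zero. Choose $\gamma$ so that
$$\sum_{V\in\mathbf T\cap\mathbf R}c_{\mathbf T,V}\gamma_V\ne0\qquad\text{for all such }\mathbf T\ne\mathbf S .$$
This is possible because fewer than $|\mathbb F|$ hyperplanes are excluded.

Now let $\mathbf T\subseteq\mathbf W$ and $\mathbf J\subseteq\{X,Y\}$. If $|\mathbf T|<m$, the entropy of $\mathbf T\cup\mathbf J$ is $|\mathbf T|+|\mathbf J|$. If $|\mathbf T|\ge m$ and $\mathbf T\ne\mathbf S$, then $\mathbf T$ contains an $m$-element set other than $\mathbf S$. Its values therefore determine $(f,X+Y)$, and are determined by that pair. In this case the entropy of $\mathbf T\cup\mathbf J$ is $m+\min(1,|\mathbf J|)$, and $X$ and $Y$ share one unit given $\mathbf T$.

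The independence $X\perp Y\mid\mathbf S$ holds by d-separation, and every other pairwise independence fails by at least one unit. So the single chain has no other d-separation among the observables, and it generates $p_{\mathbf S}$. In each component, the entropy of $\mathbf A$ is given by a formula that does not involve $\mathbf S$, provided $\mathbf A\cap\mathbf W\ne\mathbf S$. Lemma 1 completes the proof. ∎

### B.6 Intermediate Result: "The Parent Lemma"

In Sections B.6–B.8, $\mathcal G$ has at most $k$ parents per node and one hidden variable $H$; if it has none, we add an isolated one. Let $\mathbf C$ be the set of children of $H$, and let $\mathbf U=\mathbf O\setminus\mathbf C$. A set is *small* if it consists of at most $k$ observables. We use three facts.

**(F1)** For $Z\in\mathbf U$, the small set $\mathbf{Pa}_Z$ separates $Z$ from every observable that is neither its parent nor its descendant. Hence $Z\sim A$ implies that $A$ is a parent or a descendant of $Z$. On $\mathbf U$, the relation $\sim$ is adjacency in $\mathcal G$.

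**(F2)** Any two nodes of $\mathbf C$ are inseparable.

**(F3)** Let $Z\in\mathbf U$ and $Y\in\mathbf C$. If $Z$ has a child in $(\mathbf C\cup\{H\})\cap\mathbf{An}(Y)$, then $Z$ and $Y$ are inseparable, because the moral graph of $\mathbf{An}(Y)$ contains the path $Z-H-Y$.

Call $Z\in\mathbf U$ *universal* if $Z\sim B$ for all $B\in\mathbf C$. Let $\mathbf K$ consist of $\mathbf C$ and the universal nodes. Fix a topological order of $\mathcal G$. The *initial list* consists of the first $\min(k+1,|\mathbf K|)$ nodes of $\mathbf K$, in this order.

**Lemma 6.** *From $\mathbf C$, the initial list and the tests with small conditioning sets, one can compute $\mathbf{Pa}_Z\cap\mathbf C$ for every $Z\in\mathbf U$ in polynomial time.*

**Proof:** If $Z$ is on the initial list, it is universal. By (F1), its parents in $\mathbf C$ are then the nodes of $\mathbf C$ that precede it on the list.

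Otherwise, let $\mathcal T$ be the collection of small sets that separate $Z$ from some node of $\mathbf K$. We claim that $B\in\mathbf C$ is a parent of $Z$ if and only if $B$ lies in every member of $\mathcal T$.

Suppose that $B\to Z$, that a small $\mathbf T$ separates $Z$ from $A\in\mathbf K$, and that $B\notin\mathbf T$. Then $B\ne A$. In the moral graph of $\mathbf{An}(\mathbf T\cup\{Z,A\})$, the node $B$ is adjacent to $Z$, so $\mathbf T$ separates $B$ from $A$. The same holds in the smaller moral graph of $\mathbf{An}(\mathbf T\cup\{B,A\})$. This contradicts $A\sim B$.

Now suppose that $B$ is not a parent of $Z$. We find a member of $\mathcal T$ that omits $B$.

- If $Z$ is universal, then $k+1$ nodes of $\mathbf K$ precede it, and one of them is not its parent. So $\mathbf{Pa}_Z\in\mathcal T$.
- If $Z\not\sim B$, take a small separator of $Z$ and $B$.
- In the remaining case, $Z\sim B$, the node $B$ is a descendant of $Z$, and some small $\mathbf T$ separates $Z$ from some $B'\in\mathbf C$. Suppose that $B\in\mathbf T$. The small set $(\mathbf T\setminus\{B\})\cap\mathbf{An}(B)$ does not separate $Z$ from $B$, so the moral graph of $\mathbf{An}(B)$ has a path from $Z$ to $B$ that avoids it. The node before $B$ on this path is a parent of $B$, so it equals $H$ or is adjacent to $H$. Continuing from that node through $H$ to $B'$ gives a walk that avoids $\mathbf T$ in the moral graph of $\mathbf{An}(\mathbf T\cup\{Z,B'\})$. This is a contradiction, so $B\notin\mathbf T$. ∎

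### B.7 Intermediate Result: "The Separator Lemma"

**Lemma 7.** *From the same information one can compute in polynomial time, for each $Y\in\mathbf C$, a set $\mathbf A_Y\subseteq\mathbf O\setminus\{Y\}$ with the following property. If $X\in\mathbf U\cap\mathbf{An}(Y)$ and the pair $X,Y$ has a separator, then $\mathbf A_Y\setminus\{X\}$ is one.*

**Proof:** Define an auxiliary DAG $\mathcal G^*$ on $\mathbf O$ and some new nodes. Keep the edges of $\mathcal G$ that point into $\mathbf U$, and give each node of $\mathbf C$ two new parents of its own. By (F1) and Lemma 6, we know the skeleton of $\mathcal G^*$ and the direction of every edge that touches $\mathbf C$.

We can also find its v-structures. The only undecided triples are paths $A-Z-A'$ with $Z,A'\in\mathbf U$ whose ends are non-adjacent in $\mathcal G^*$. If $A$ and $A'$ have a small separator, then $Z$ is a collider exactly when it lies outside that separator. Otherwise, (F1) shows that $A\in\mathbf C$ and that $A$ is a descendant of $A'$ in $\mathcal G$. Then $A\to Z$ forces $A'\to Z$.

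We can therefore compute the CPDAG of $\mathcal G^*$. The new parents ensure that every edge touching $\mathbf C$ is directed in it.

Call $Z\in\mathbf U$ a *seed* if $Z\sim Y$ and $Y\notin\mathbf{Pa}_Z$. By (F1), every seed is an ancestor of $Y$. Let $\mathbf A_Y$ consist of the seeds and all observables that can reach a seed in the CPDAG along undirected edges and forward directed edges. With parents and ancestors taken in $\mathcal G$, this set has three properties.

(i) *$\mathbf U\cap\mathbf{An}(Y)\subseteq\mathbf A_Y$.* Follow a directed path toward $Y$ until it is about to leave $\mathbf U$ for the first time. By (F3), the current node is a seed.

(ii) *$\mathbf A_Y$ contains the parents of its members in $\mathbf U$.* The corresponding edges belong to $\mathcal G^*$.

(iii) *Every $B\in\mathbf C\cap\mathbf A_Y$ is a proper ancestor of $Y$.* The path from $B$ to a seed begins with a directed edge. Repeatedly replacing $P\to Q-Q'$ by $P\to Q'$ turns it into a directed path, and all edges of that path belong to $\mathcal G$.

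By (iii), $Y\notin\mathbf A_Y$. By (ii) and (iii), the set $\mathbf A^+=\mathbf A_Y\cup\mathbf{An}(Y)$ is closed under taking parents.

Let $X$ be as in the statement. By (F3) and (iii), every child of $X$ in $\mathbf A^+$ belongs to $\mathbf U$. By (i) and (ii), $\mathbf A_Y$ contains $X$, these children, and the parents of all of them. So $\mathbf A_Y\setminus\{X\}$ contains every neighbor of $X$ in the moral graph of $\mathbf A^+$, and it separates $X$ from $Y$. ∎

### B.8 Main Result: Proof of Theorem 4

By (F1) and (F2), a pair that has a separator but no small one consists of a node $Y\in\mathbf C$ and a node $X\in\mathbf U\cap\mathbf{An}(Y)$.

A non-empty clique of $\sim$ within $\mathbf U$ lies in the family of its last node. There are thus at most $2^kn$ such cliques, each with at most $k+1$ nodes. Because $\mathbf C$ is a clique, a maximal clique of $\sim$ is determined by its intersection with $\mathbf U$. There are therefore at most $2^kn+1$ maximal cliques. They can be listed in polynomial time per clique (Tsukiyama et al., 1977).

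Some maximal clique contains $\mathbf C$ and at most $k+1$ other nodes. Step 2 therefore tries the true $\mathbf C$ with the true initial list. By Lemma 7, this choice finds a separator for every remaining pair that has one. Other choices do no harm, because every proposed separator is tested. Lemma 2 now gives an inclusion-optimal DAG.

Step 1 makes $O(n^{k+2})$ tests. Step 2 tries $O(n\cdot n^{k+1}\cdot n^{k+1})$ choices and makes at most $n^2$ tests for each. ∎

### B.9 Main Result: Proof of Theorem 5

For part 1, $\mathcal G$ has no v-structures, so its moral graph is its skeleton. If the other observables do not separate a pair, the skeleton has a path between them whose interior nodes are hidden. A shortest such path has no chord, and hence no collider. It is active given any set of observables.

For part 2, recall that a graph of treewidth at most two has no $K_4$ minor. Let $\mathbf S$ be a minimal separator of $X$ and $Y$, and suppose that $|\mathbf S|\ge5$.

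By moralization, $\mathbf S\subseteq\mathbf{An}(\{X,Y\})$, and $\mathbf S$ is a minimal separator in the moral graph $\mathcal M$ of that set. Let $\mathbf K_X$ and $\mathbf K_Y$ be the components of $\mathcal M-\mathbf S$ that contain $X$ and $Y$. Every node of $\mathbf S$ has a neighbor in each of them.

No two nodes $S,S'\in\mathbf S$ are adjacent in $\mathcal M$. Otherwise, for a third node $S''\in\mathbf S$, the sets $\{S\}$, $\{S'\}$, $\mathbf K_X\cup\{S''\}$ and $\mathbf K_Y$ would form a $K_4$ minor.

A family is a clique, so it cannot meet both $\mathbf K_X$ and $\mathbf K_Y$. By symmetry we may assume that three nodes of $\mathbf S$ have no parent in $\mathbf K_X$. Let $\mathcal F$ be the connected subgraph of $\mathcal M$ induced by $\mathbf K_X\cup\mathbf S$. Those three nodes have no parent in $\mathcal F$. Every edge of $\mathcal F$ has an end in $\mathbf K_X$, and so lies in a family contained in $\mathcal F$.

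A *block* of $\mathcal F$ is a bridge or a maximal 2-connected subgraph. The *gate* of a node in a block is the unique node of the block that it can reach without using the block's edges. The *terminals* of a block are the gates of the nodes of $\mathbf S$. A 2-connected graph has a triangle minor rooted at any three of its nodes. A block with three terminals would therefore give a $K_4$ minor together with $\mathbf K_Y$.

Call a block with two terminals a *link*. The links are the blocks whose edges are used by paths in $\mathcal F$ between nodes of $\mathbf S$. Viewed as edges between their terminals, they form a tree whose nodes include $\mathbf S$. Suppose that this tree has $t$ nodes.

Any two links reach each other through terminals. Hence the gate of $X$ is a terminal in all links but at most one. Take one of these links, of which there are at least $t-2$, and let $V$ be its last node in a topological order.

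An edge of the link at $V$ lies in a family contained in $\mathcal F$. This family is a clique, so it lies in the link. Because $V$ is last, it is the family of $V$. Thus $V$ has a parent in $\mathcal F$, and different links give different nodes $V$.

Finally, follow a directed path from $V$ toward $X$ or $Y$ until it first meets $\mathbf S\cup\{X\}$. The path stays in $\mathcal F$ and never returns to the link. So $V$ is the gate of a node of $\mathbf S\cup\{X\}$, and hence a terminal.

At least $t-2$ nodes of the tree therefore have a parent in $\mathcal F$. But three of them have none, which is a contradiction. ∎
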